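# On the Dimension of the Set of Best Discrete $L_1$ Polynomial Approximations on Equally Spaced Points

Claude

*Autonomous unpublished manuscript*

A best $L_1$ approximation by polynomials on a finite point set need not be unique, although the Haar condition holds. It is shown that for every sufficiently large $n$ there are a degree and a function on $n$ equally spaced points whose best approximations form a polytope of dimension at least $n^{1/300}$, with at least $\exp(n^{1/300})$ vertices. The examples which come from Prouhet partitions have dimension only $O(\log^2 n)$.

For polynomials of degree less than $m$, where $m$ is large and $n$ is divisible by the least power of 2 exceeding $m$, the dimension can be at least $m-180\,m\log m/\log n$. In the other direction, if $n$ is bounded by a fixed power of $m$, the dimension is at most $m-m^{2/3-o(1)}$.

## 1. INTRODUCTION

Let $f$ be a real function on $X=\{0,1,\dots,n-1\}$, and let $\mathcal P_m$ be the space of real polynomials of degree less than $m$, where $1\le m<n$. We consider the problem of finding $P\in\mathcal P_m$ which minimizes

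$$R(P)=\sum_{i\in X}|P(i)-f(i)|. \tag{1}$$

Any set of $n$ equally spaced points reduces to $X$ by a linear change of variable. The solutions form a convex polytope $S(f)$. We put

$$D(n,m)=\max_f\ \dim S(f).$$

Usow's algorithm [14] and the equivalent dual simplex algorithm of Abdelmalek [1] look for one vertex of $S(f)$. They rest on the fact that *some* best approximation interpolates $f$ at $m$ points [1, Theorems 1 and 5]. Abdelmalek remarks [1, Section 2] that the Haar condition does not prevent the graph of $R$ from having a flat bottom with many corners. We ask how large this bottom can be for algebraic polynomials on equally spaced points. By Lemma 1 below, this is the same as asking at how many points *every* best approximation must interpolate.

For a continuous function on an interval, the best polynomial is unique [10]. On $X$ the question is arithmetical. One has $D(n,m)=m$ exactly when $X$ can be split into two sets with equal sums of $j$th powers for $0\le j<m$. Prouhet's classical partition does this for $n=2^m$. Boyd [6], Berend and Golan [4], and Buhler, Golan, Pratt and Wagon [7] found shorter partitions, whose products still give $m$ of order $\log n$. See also Freiman and Litsyn [8] for fixed $m$.

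Boyd also proved that every such partition has $m\le(1+o(1))\log^2n$. Thus no improvement of these partitions can give more than a polylogarithmic dimension. We know of no earlier example of larger dimension.

Let $L$ be the least power of 2 exceeding $m$, and let $\rho(n,m)$ be the distance from $n$ to the nearest multiple of $L$. We prove that, for all sufficiently large $m$ and all $n>m$,

$$D(n,m)\ \ge\ m-\rho(n,m)-\frac{180\,m\log m}{\log n}. \tag{2}$$

It follows that $\max_m D(n,m)\ge n^{1/300}$ for every sufficiently large $n$. It also follows that "some" cannot be replaced by "every" in the interpolation theorem, even if $m$ points are replaced by $\epsilon m$ points, where $0<\epsilon<1$. This fails, for large $m$, on every grid with $L\mid n$ and $n>m^{180/\epsilon}$.

In Section 2 the question is transferred to the dual linear programming problem. Section 3 contains the main step: an integer sequence which is very close to a polynomial, and which vanishes on a suitable short arithmetic progression, is exactly a polynomial. In Section 4 this is used to remove the parity obstruction behind Boyd's bound. The examples are constructed in Section 5, and an upper bound for $D(n,m)$ is proved in Section 6. A small numerical example is given in Section 7.

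Several ideas are borrowed. The duality argument of Lemma 1 is standard [12], as is the counting argument of Lemma 2 [5]. The comparison of size and divisibility in Lemma 5 is of the kind used for pseudo-polynomials [9]. Short integer relations are used to prove existence theorems in [11], and the last step of Section 5 is in the spirit of the absorbing method [13]. Section 6 extends Boyd's argument, in the form given in [4] and [7, Section 4].

## 2. THE DUAL PROBLEM

We identify a finitely supported real sequence $w=(w_i)$ with $w(z)=\sum w_iz^i$, and write $\|w\|=\sum|w_i|$. We call $w$ a *relation* if

$$\sum_i w_iP(i)=0\qquad\text{for all }P\in\mathcal P_m,$$

that is, if $(z-1)^m$ divides $w(z)$. If $w(z)$ is a relation, so is $z^xw(z^d)$ for integers $x$ and $d\ne0$.

The problem dual to (1) is to maximize $\sum w_if(i)$ over the relations supported in $X$ with $|w_i|\le1$ [1, Eq. (15)]. Such a relation is called *feasible*. The points $i\in X$ with $|w_i|<1$ are its *free points*. Let $\delta(n,m)$ be the least number of free points of a feasible relation.

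**LEMMA 1.** *Let $\delta=\delta(n,m)$ and $k=m-\delta$. Then $k\ge0$ and $D(n,m)=k$. For every $f$ there are $\delta$ points at which all members of $S(f)$ interpolate $f$.*

*If $k\ge1$, there is an $f$ for which $S(f)$ has dimension $k$, contains a polynomial interpolating $f$ at only $\delta$ points, and has at least $\binom{\nu}{\lfloor k/2\rfloor}$ vertices, where $\nu=\max(0,\lfloor (n-m-2)/4\rfloor)$.*

*Proof.* Any $m+1$ points support a nonzero relation. Hence a vertex of the polytope of feasible relations has at most $m$ free points, and $k\ge0$.

For feasible $w$ and any $P\in\mathcal P_m$,

$$R(P)\ge\sum w_i\bigl(f(i)-P(i)\bigr)=\sum w_if(i). \tag{3}$$

Equality holds exactly when $P=f$ at the free points and $w_i(f(i)-P(i))\ge0$ at the others. By duality, an optimal $w$ gives equality for all $P\in S(f)$. This proves the interpolation statement and $D(n,m)\le k$.

Now let $k\ge1$, and let $w$ have exactly $\delta$ free points. Let $\omega$ be the monic polynomial with these zeros. At the other points put $\sigma_i=\operatorname{sgn}(w_i\omega(i))$. Replacing $w$ by $-w$ if necessary, we may assume that $Y=\{i:\sigma_i=1\}$ has at least $(n-m)/2$ elements.

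Put $f=0$ at the free points and $f(i)=w_i|\omega(i)|b_i$ elsewhere. Here $b_i=i^k$ on $Y$, and the remaining $b_i$ are large positive numbers. Equality in (3) holds exactly for $P=\omega r$, where

$$r\in\mathcal P_k,\qquad \sigma_i\,r(i)\le b_i\quad\text{at every point which is not free}. \tag{4}$$

The constant $r=-1$ satisfies all these inequalities strictly. Thus (4) describes $S(f)$, the dimension is $k$, and $-\omega$ interpolates $f$ only at the free points.

Delete the least element of $Y$ and form $\nu$ disjoint pairs of consecutive elements of what remains. Choose $\lfloor k/2\rfloor$ pairs, together with the deleted element if $k$ is odd. The monic polynomial $\pi$ with these $k$ zeros is nonnegative on $Y$. Hence $r=x^k-\pi$ satisfies (4), with equality at $k$ points, provided the $b_i$ outside $Y$ are large enough. It is therefore a vertex, and different choices give different vertices. ∎

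A nonzero relation with entries in $\{0,1,-1\}$ will be called a *unit relation*.

**LEMMA 2.** *Let $m\ge3$ and $M\ge2$. Any set of more than $m^2\log_2M$ integers, taken from $M$ consecutive integers, contains the support of a unit relation.*

*Proof.* Translate the set into $[0,M-1]$. The $j$th power sum of a subset takes at most $M^{j+2}$ values. The sums for $0\le j<m$ therefore take at most $M^{m(m+3)/2}\le M^{m^2}$ values together. Two different subsets have the same sums, and we subtract their indicator sequences. ∎

## 3. INTEGER SEQUENCES CLOSE TO A POLYNOMIAL

In Sections 3–5, $m$ exceeds a sufficiently large absolute constant. Put $\ell=m^3$ and $\lambda=\log\ell$. Let $q\ge\ell^{10}$ be a prime, and put

$$N=3\ell q,\qquad \theta=\frac{5\lambda}{\log q}\le\frac12,\qquad \tau=\lfloor2\theta m\rfloor\le m,\qquad T=\{iq: 0\le i<\tau\}. \tag{5}$$

By Lemma 2, we may fix a unit relation $A(z)$ which is a polynomial of degree less than $\ell$ with $A(0)=1$.

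Let $E$ be the shift operator, $Ea(x)=a(x+1)$, and put $\Delta=E-1$ and $\Delta_q=E^q-1$. We write $\Phi_d$ for the cyclotomic polynomials, $\varphi$ for Euler's function and $\Lambda$ for von Mangoldt's function. The letter $p$ always denotes a prime. Mertens' estimate $\sum_{s\le x}\Lambda(s)/\varphi(s)=\log x+O(1)$ gives

$$\sum_{s<\ell}\frac{\Lambda(s)}{\varphi(s)}\le2\lambda,\qquad \sum_{p\le m}\frac{\log p}{p-1}\le\lambda. \tag{6}$$

We call a sequence of integers $a(0),\dots,a(N-1)$ *nearly polynomial* if there is a $P\in\mathcal P_m$ with

$$|a(x)-P(x)|\le N^{-2},\qquad x=0,\dots,N-1. \tag{7}$$

**LEMMA 3.** *A nearly polynomial sequence has a unique extension to $\mathbb Z$ satisfying $A(E)a=0$. The extension is integer valued, and the monic polynomial $g$ of least degree with $g(E)a=0$ has the form*

$$g=\prod_{d<\ell}\Phi_d^{\,e_d},\qquad \deg g<\ell .$$

*Thus $a(x)=\sum_\zeta\zeta^xQ_\zeta(x)$, where $Q_\zeta$ is a polynomial of degree $e_d-1$ if $\zeta$ is a root of $g$ of order $d$, and $Q_\zeta=0$ otherwise. Moreover:*

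(a) *$|a(x)-Q_1(x)|\le 1/(3q)$ for $x=0,\dots,N-1$.*

(b) *If $Q_\zeta$ has degree $k-1\ge0$, and either $\zeta\ne1$ or $k>m$, then $|\Delta^{k-1}Q_\zeta|\le q^{-k}$.*

*Proof.* Let $1\le d\le\ell$. Whenever all the points involved lie in $[0,N-1]$, the number $A(E^d)a(x)=A(E^d)(a-P)(x)$ is an integer of modulus at most $\ell N^{-2}$. It is therefore zero.

The first and last coefficients of $A$ are $\pm1$, so the case $d=1$ gives the integer extension. The sequence $A(E^d)a$ is annihilated by $A(E)$ and has at least $N-\ell^2\ge\ell$ consecutive zeros. Hence it vanishes identically, and $g$ divides $A(z^d)$.

If $g(\alpha)=0$, it follows that $\alpha,\alpha^2,\dots,\alpha^\ell$ are roots of $A$. Two of them coincide and $\alpha\ne0$, so $\alpha$ is a root of unity of order less than $\ell$. Since $g$ has rational coefficients, it has the stated form.

Put $F_1=Q_1-P$, and $F_\zeta=Q_\zeta$ for $\zeta\ne1$. At most $\ell$ of these polynomials are nonzero, and their degrees are less than $\ell$. Let $M$ be the largest of their maximum moduli on $[0,N-1]$, attained by $F_\xi$. By Markov's inequality, $|F_\zeta'|\le2\ell^2M/(N-1)$ on this interval. Hence $|F_\xi|\ge M/2$ at $N/(5\ell^2)$ or more of its integers, and

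$$\sum_{x=0}^{N-1}|F_\xi(x)|^2\ge\frac{NM^2}{20\ell^2}.$$

For $\zeta\ne\xi$, the partial sums of $(\zeta/\xi)^x$ have modulus at most $\ell^2/2$, since $\zeta/\xi$ has order less than $\ell^2$. The function $F_\zeta\overline{F_\xi}$ has modulus at most $M^2$ and total variation at most $4\ell^2M^2$. Summation by parts gives

$$\Bigl|\sum_{x=0}^{N-1}(\zeta/\xi)^xF_\zeta(x)\overline{F_\xi(x)}\Bigr|\le3\ell^4M^2 .$$

Multiply $a-P=\sum\zeta^xF_\zeta$ by $\xi^{-x}\overline{F_\xi}$ and sum over $x$. By (7), and since $N\ge120\ell^7$,

$$\frac MN\ge\frac{NM^2}{20\ell^2}-3\ell^5M^2\ge\frac{NM^2}{40\ell^2}.$$

Thus $M\le40\ell^2N^{-2}\le1/N$. This proves (a), because $\ell/N=1/(3q)$.

In case (b), $F_\zeta$ and $Q_\zeta$ have the same leading term. Taking the difference of order $k-1$ of $F_\zeta$ with the real step $(N-1)/\ell$, we get

$$|\Delta^{k-1}Q_\zeta|\le\Bigl(\frac{2\ell}{N-1}\Bigr)^{k-1}M\le q^{-k}.\qquad ∎$$

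The next lemma shows that the multiplicity of the root 1 controls all the others.

**LEMMA 4.** *Let $a\ne0$ be nearly polynomial. Put $e=e_1$, $h=g/(z-1)^e$ and $Q=Q_1$. Then:*

(a) *$1\le e\le m$.*

(b) *For every prime $p$, the multiplicity of 1 as a root of $h$ modulo $p$ is at most $\theta e$.*

(c) *There is a positive integer $K\le\ell^{2e}$, not divisible by $q$, such that $KQ$ is integer valued on $\mathbb Z$.*

*Proof.* Put $u_d=\varphi(d)e_d$, with $u_d=0$ for $d\ge\ell$. Suppose that either $d\ge2$ and $e_d\ge1$, or $d=1$ and $e_1>m$.

For $\zeta$ of order $d$, substitute $E$ into the polynomial $g(z)/(z-\zeta)$, apply the result to $a$, and evaluate at 0. Only the term $\zeta^xQ_\zeta$ contributes, and we obtain

$$\beta_\zeta=\zeta^{e_d-1}\,\bigl(\Delta^{e_d-1}Q_\zeta\bigr)\,\Phi_d'(\zeta)^{e_d}\prod_{d'\ne d}\Phi_{d'}(\zeta)^{e_{d'}}\ne0 .$$

Since $g(z)/(z-\zeta)=(g(z)-g(\zeta))/(z-\zeta)$, the number $\beta_\zeta$ is the value at $\zeta$ of a fixed polynomial with integer coefficients. The product of the $\beta_\zeta$ over all $\zeta$ of order $d$ is therefore a nonzero integer.

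The product of the $|\Phi_d'(\zeta)|$ is at most $d^{\varphi(d)}$, because $\Phi_d'(\zeta)$ divides $d\zeta^{d-1}$. For $d>d'\ge1$, the resultant of $\Phi_d$ and $\Phi_{d'}$ has modulus $p^{\varphi(d')}$ if $d/d'$ is a power of the prime $p$, and modulus 1 otherwise [2]. We take logarithms, and use Lemma 3(b) and $\varphi(ds)\ge\varphi(d)\varphi(s)$. This gives

$$u_d\log q\le u_d\log d+\sum_{s\mid d}\Lambda(s)\,u_{d/s}+\sum_{s<\ell}\frac{\Lambda(s)}{\varphi(s)}\,u_{ds}. \tag{8}$$

Let $v(1)=\lambda$. For $d\ge2$ let $v(d)$ be the logarithm of the least prime factor of $d$. Put $\mu=\max_d u_d/v(d)>0$. We bound the three terms on the right of (8).

The first is at most $\mu v(d)\lambda$.

In the second, $s$ is a prime power, and $v(d/s)=v(d)$ unless $s$ is the full power in $d$ of its least prime factor. For that one value of $s$ we have $\Lambda(s)=v(d)$ and $v(d/s)\le\lambda$. Hence the second term is at most $\mu v(d)(\log d+\lambda)\le2\mu v(d)\lambda$.

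In the third, $v(ds)\le v(d)$. By (6), this term is also at most $2\mu v(d)\lambda$. Altogether,

$$u_d\le\theta\mu\,v(d). \tag{9}$$

Since $\theta<1$, (9) cannot hold for an index at which $\mu$ is attained. That index must therefore be $d=1$, and we must have $e_1\le m$. This proves (a), and shows that $\mu=e/\lambda$. Thus

$$u_d\le\theta e\,v(d)/\lambda,\qquad d\ge2. \tag{10}$$

For $d\ge2$ we have $\log\Phi_d(1)=\Lambda(d)$. So $\Phi_d$ has the root 1 modulo $p$ only if $d$ is a power of $p$. There are at most $\lambda/\log p$ such powers below $\ell$, and by (10) each contributes at most $\theta e\log p/\lambda$ to the multiplicity. This proves (b).

From (6) and (10) we also have

$$\log h(1)=\sum_{s<\ell}\frac{\Lambda(s)}{\varphi(s)}u_s\le2\theta e\lambda\le e\lambda .$$

Expand

$$\frac{h(1)}{h(1+y)}=\prod_\zeta\Bigl(1+\frac y{1-\zeta}\Bigr)^{-1}=\sum_{j\ge0}c_jy^j,$$

where $\zeta$ runs over the roots of $h$ with multiplicity. The $c_j$ are rational. For any root of unity $\zeta\ne1$, the $p$-adic valuation of $1-\zeta$ is at most $1/(p-1)$. Hence the valuation of $c_j$ is at least $-\lfloor j/(p-1)\rfloor$.

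The polynomial $h(E)Q=h(E)a$ is integer valued, and

$$h(1)Q=\sum_{j<e}c_j\Delta^jh(E)Q.$$

We may therefore take $K=h(1)\prod_pp^{\lfloor(e-1)/(p-1)\rfloor}$. By (6), $K\le\ell^{2e}$. All its prime factors are less than $\ell$, so $q\nmid K$. ∎

**LEMMA 5.** *A nearly polynomial sequence which vanishes on $T$ is the restriction of a member of $\mathcal P_m$.*

*Proof.* Suppose not, and choose a counterexample $a$ with $e$ as small as possible. We keep the notation of Lemma 4 and put $j=\lfloor\theta e\rfloor<e$.

We first show that $Q$ agrees on $T$ with a polynomial of degree less than $j$. The polynomial $KQ$ is integer valued and has degree less than $q$, so the denominators of its coefficients are prime to $q$. It follows that $\Delta_q^s(KQ)(x)$ is an integer divisible by $q^s$, for all integers $x$ and $s\ge0$.

By Lemma 3(a), $|Q|\le1/(3q)$ on $T$. Hence, for $0\le i<\tau-j$,

$$|\Delta_q^j(KQ)(iq)|\le\frac{2^j\ell^{2e}}{3q}<\frac{\ell^{5e}}q=q^{\theta e-1}<q^j.$$

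These differences must be zero. By Newton's formula, $Q$ agrees on $T$ with

$$\widetilde Q(x)=\sum_{s<j}\Delta_q^sQ(0)\binom{x/q}{s}.$$

By the divisibility just noted, the coefficients of $\widetilde Q$ have denominators prime to $q$. The same is then true of $U=Q-\widetilde Q$, and $U$ vanishes on $T$.

We next show that $U$ is integer valued. Put $W(z)=(z-1)^jh(z)$. Then $W(E)$ annihilates $a-U=\widetilde Q+(a-Q)$, so $W(E)U=W(E)a$ is integer valued.

Let $K'$ be the least positive integer for which $K'U$ is integer valued, and suppose that a prime $p$ divides $K'$. Then $p\ne q$. The sequence $b=K'U\bmod p$ is not zero, and it is annihilated by both $(E-1)^e$ and $W(E)$. By Lemma 4(b), it is annihilated by $(E-1)^t$ for some integer $t\le j+\theta e\le2\theta m$. Thus $t\le\tau$, and $(E^q-1)^tb=0$.

Since $b$ vanishes on $T$, this recurrence shows that $b$ vanishes at every multiple of $q$. But $b$ has a period $p^r$, because $(E-1)^{p^r}=E^{p^r}-1$ modulo $p$. As $p^r$ is prime to $q$, we get $b=0$, a contradiction. Hence $K'=1$.

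Now $U\in\mathcal P_m$ by Lemma 4(a), so $a-U$ is another counterexample. Its polynomial part is $\widetilde Q$, so its value of $e$ is at most $j$. This contradicts the choice of $a$. ∎

## 4. RELATIONS WITH PRESCRIBED PARITY

We call a finite set $Z$ of nonnegative integers *admissible* if $\sum_{i\in Z}z^i$ is divisible by $(z-1)^m$ modulo 2. For a relation with integer entries and nonnegative support, the set of positions of the odd entries is admissible. So is the symmetric difference of two admissible sets.

A *$T$-relation* is a relation whose entries outside $T$ are integers. Its entries on $T$ may be any real numbers.

**LEMMA 6.** *Let $Z\subset\{0,\dots,N-1\}$ be admissible. There is a $T$-relation $c$ supported in $\{0,\dots,N-1\}$, with $\|c\|\le N^4$, such that for $i\notin T$ the entry $c_i$ is odd exactly when $i\in Z$.*

*Proof.* Let $V\subset\mathbb R^N$ be the space of relations, that is, the orthogonal complement of $\mathcal P_m$. Let $\Gamma$ be the orthogonal projection onto $V$ of the group of integer sequences vanishing on $T$. By Lemma 5, every nonzero vector of $\Gamma$ has Euclidean length greater than $N^{-2}$.

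A vector of $V$ orthogonal to $\Gamma$ is a relation supported in $T$, and is zero because $\tau\le m$. Thus $\Gamma$ is a lattice of full rank in $V$. Its dual lattice $\Gamma^*$ consists precisely of the $T$-relations in $V$.

Banaszczyk's transference theorem [3] states that, for a lattice of rank $r$, the covering radius times the length of the shortest nonzero dual vector is at most $r/2$. Hence every point of $V$ lies within Euclidean distance $N^3/2$ of $\Gamma^*$.

Since $Z$ is admissible, there is an integer multiple $u(z)$ of $(z-1)^m$, of degree less than $N$, whose entries are odd exactly on $Z$. Choose $y\in\Gamma^*$ within $N^3/2$ of $u/2$, and put $c=u-2y$. This has the required parity, and $\|c\|\le N^{1/2}N^3\le N^4$. ∎

**LEMMA 7.** *For every $i\in X$ there is an integer relation supported in $[0,i]$, of norm at most $\ell^2(1+\log_2n)$, which is congruent modulo 2 to $z^i$ plus a polynomial of degree less than $\ell$.*

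*Proof.* We work modulo 2. Let $r=\deg A$, and let $i_s$ be the remainder of $i$ on division by $2^s$. For decreasing $s$ we construct polynomials

$$G_s=z^{i_s}B_s(z^{2^s}),\qquad \deg B_s<r,\qquad \deg G_s\le i.$$

We start with the least $s\ge0$ for which $2^s>i$, and take $G_s=z^i$.

Given $G_{s+1}$, put $y=z^{2^s}$. Then $G_{s+1}=z^{i_s}y^bB_{s+1}(y^2)$ with $b\in\{0,1\}$. Let $B_s$ be the remainder of $y^bB_{s+1}(y^2)$ on division by $A(y)$. The quotient has at most $r$ terms. So $G_{s+1}-G_s$ is a sum of at most $r$ shifts of $A(z^{2^s})$, each supported in $[0,i]$.

There are at most $1+\log_2n$ steps, and $\deg G_0<\ell$. The sum over the integers of all the shifts used is the required relation. ∎

## 5. THE CONSTRUCTION

**THEOREM 1.** *There is an absolute constant $m_0$ such that, for all $n>m\ge m_0$,*

$$\delta(n,m)\le\rho(n,m)+\frac{180\,m\log m}{\log n}.$$

*Equivalently, (2) holds.*

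*Proof.* Since $\delta\le m$, we may assume that $n\ge m^{180}$. Choose a prime $q$ with $n^{1/6}\le q\le2n^{1/6}$. Then $q\ge\ell^{10}$, and (5) gives

$$\tau\le\frac{30\,m\log m}{\log q}\le\frac{180\,m\log m}{\log n}.$$

Put $H=\lfloor m^2\log_2n\rfloor+1$. Since $\ell^{11}\le N\le3q^{11/10}$, for large $m$ we have

$$N^5\le n\le N^6,\qquad \ell\le N^{1/11},\qquad H\le N^{1/10}. \tag{11}$$

We construct a feasible relation with at most $\rho+\tau$ free points, in four steps.

*Step 1. Removing $\rho$ points.* If $n=sL+\rho$, let $T_0=\{0,\dots,\rho-1\}$. Otherwise $n=sL-\rho$, and we let $T_0=\{L-\rho,\dots,L-1\}$. In either case $|T_0|=\rho\le m$.

Modulo 2, we have $z^L-1=(z-1)^L$ and $1+z+\dots+z^{L-1}=(z-1)^{L-1}$. Since $L-1\ge m$, any $sL$ consecutive nonnegative integers form an admissible set. In the first case $X\setminus T_0$ is such a set. In the second case it is obtained from $\{0,\dots,sL-1\}$ by deleting $T_0$ and $T_0+(s-1)L$, whose union is admissible. Thus $X\setminus T_0$ is admissible in both cases.

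*Step 2. Covering almost all points by blocks.* By Lemma 2, any $H$ points of $X$ contain the support of a unit relation. We call such a support, of size at most $H$, a *block*.

Divide $X$ into intervals of $N$ consecutive integers, the last possibly shorter. In each interval, remove disjoint blocks avoiding $T\cup T_0$ until fewer than $H$ points outside $T\cup T_0$ remain. We call these blocks *short*. Let $J$ be the set of all remaining points outside $T\cup T_0$. Then $|J|\le2Hn/N$.

Remove further disjoint blocks from $J$ until a set $Z$ of fewer than $H$ points remains. The set $Z'=Z\cup(T\setminus T_0)$ is obtained from $X\setminus T_0$ by deleting blocks, so it is admissible.

*Step 3. Correcting the parity.* Add the relations of Lemma 7 for all $i\in Z'$. By (11), the sum has norm at most $(H+m)\ell^2(1+\log_2n)\le N$. The set of its odd positions has symmetric difference $Z''\subset[0,\ell-1]$ with $Z'$, and $Z''$ is admissible.

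Add the relation given by Lemma 6 for $Z''$. We obtain a $T$-relation $c$ supported in $X$, with $\|c\|\le2N^4$, whose odd entries outside $T$ are exactly those on $Z$.

Let $y_i$ be the integer nearest to $c_i/2$, with ties resolved toward zero, and put $c^\circ=c-2y$. Then $c^\circ_i=\pm1$ on $Z$, $|c_i^\circ|\le1$ on $T$, and $c^\circ_i=0$ elsewhere. Also $|y_i|\le|c_i|$, so we may write

$$y(z)=\sum_t\sigma_tz^{x_t},\qquad \sigma_t=\pm1,\quad x_t\in X,$$

with at most $2N^4$ terms, repetitions being allowed.

*Step 4. Absorbing the even part.* For each $t$ in turn we choose an integer $d_t$ with $N\le|d_t|\le n/(3\ell)$. Its sign points from $x_t$ toward the farther end of $X$. Let $Y_t$ be the support of $z^{x_t}(A(z^{d_t})-1)$. Then $Y_t\subset X$ and $|Y_t|<\ell$. The points of $Y_t$ are at least $N$ apart, so no two lie in the same short block.

We require $Y_t$ to avoid $J\cup T\cup T_0$ and all the blocks met at earlier stages. The number of forbidden points is at most

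$$2Hn/N+2m+2N^4\ell H\le4\ell Hn/N.$$

Each forbidden point excludes at most $\ell$ values of $d_t$. There are at least $n/(4\ell)$ values to choose from, and $16\ell^3H<N$ by (11). So the choice is always possible.

Put

$$y'(z)=y(z)-\sum_t\sigma_tz^{x_t}A(z^{d_t}).$$

The nonzero entries of $y'$ equal $\pm1$ and lie in different short blocks. The sequence $c^\circ+2y'$ differs from $c$ by a relation, so it is a relation.

Each block supports a unit relation, whose overall sign is at our disposal. Choose these signs so that the sum $b$ over all the blocks has $b_i=-y_i'$ wherever $y_i'\ne0$. Then

$$w=b+c^\circ+2y'$$

is a relation. Its entries are $\pm1$ on every block and on $Z$, and lie in $[-1,1]$ on $T\cup T_0$. Hence $w$ is feasible and has at most $\rho+\tau$ free points. ∎

**THEOREM 2.** *For every sufficiently large $n$ there are an $m\le n^{1/280}$ and a function $f$ on $X$ such that $S(f)$ has dimension at least $n^{1/300}$ and has at least $\exp(n^{1/300})$ vertices.*

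*Proof.* Let $L_0$ be the largest power of 2 not exceeding $n^{1/280}$. One of $n/L_0$ and $2n/L_0$ lies within $1/3$ of an integer. We may therefore choose $L\in\{L_0,L_0/2\}$ so that $m=L-1$ has $\rho(n,m)\le L/3$. By Theorem 1,

$$k=D(n,m)\ge m-\frac{m+1}3-\frac{9m}{14}=\frac m{42}-\frac13 .$$

Since $m\ge n^{1/280}/4-1$, this is at least $n^{1/300}$ for large $n$. As $k\le n^{1/280}$, the number of vertices given by Lemma 1 is at least $(n/(5k))^{\lfloor k/2\rfloor}\ge\exp k$. ∎

## 6. A BOUND IN THE OTHER DIRECTION

Unless $m$ is polylogarithmic in $n$, many interpolation points are forced. The case $\delta=0$ of the following proof is Boyd's argument.

**THEOREM 3.** *There is an absolute constant $c>0$ such that, for $n\ge16$ and $1\le m<n$,*

$$\delta(n,m)\ge c\Bigl(\frac{m\log\log n}{\log^2n}\Bigr)^{2/3}-1 .$$

*For every $f$, all the best approximations interpolate $f$ on a common set of at least this many points.*

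*Proof.* Let $w$ be feasible, with a set $I$ of $\delta=\delta(n,m)\le m$ free points. For a prime $p$, let $s_p$ be the largest number of points of $I$ in one residue class modulo $p$, with $s_p=1$ if $I$ is empty.

We first select a prime. Put $y=C(\delta+1)\log n$, where $C\ge16$ is a large absolute constant. By the prime number theorem, $\sum_{y<p\le2y}\log p\ge y/2$. The primes dividing one of $n-\delta,\dots,n+\delta$ contribute at most $(2\delta+1)\log 2n\le y/4$ to this sum. Also

$$\sum_ps_p(s_p-1)\log p\le\sum_{\substack{t,t'\in I\\ t\ne t'}}\log|t-t'|\le\delta^2\log n .$$

Hence some prime $p\in(y,2y]$ divides none of $n-\delta,\dots,n+\delta$ and has $s_p(s_p-1)\le\delta$. For this prime, $s_p\le2\sqrt{\delta+1}$.

The residue classes modulo $p$ meet $X$ in $\lfloor n/p\rfloor$ or $\lfloor n/p\rfloor+1$ points. By the choice of $p$, more than $\delta$ classes are of each kind. So some class misses $I$ and meets $X$ in an odd number of points. The sum $W$ of the $w_i$ over this class is an odd integer, and $0<|W|\le n$.

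For $t\in I$, put $\omega_t(x)=\prod_{t'\in I,\,t'\ne t}(x-t')$, which belongs to $\mathcal P_m$. From $\sum w_i\omega_t(i)=0$ we see that $w_t\omega_t(t)$ is an integer. Thus $w$ has a common denominator $K$ in which the power of $p$ is at most $n^{s_p-1}$.

The integer polynomial $Kw(z)$ is divisible by $(z-1)^m$. Modulo $z^p-1$, the polynomial $(z-1)^p$ is $p$ times an integer polynomial. Reducing $Kw(z)$ modulo $z^p-1$, we find that $p^{\lfloor m/p\rfloor}$ divides $KW$. Therefore $p^{\lfloor m/p\rfloor}\le n^{s_p}$. Since $p>\log n$, this gives

$$m\le p\Bigl(1+\frac{s_p\log n}{\log p}\Bigr)\le6C(\delta+1)^{3/2}\frac{\log^2n}{\log\log n}.$$

This is the stated inequality. The last assertion follows from Lemma 1. ∎

## 7. A NUMERICAL EXAMPLE

The effect of a free point is already seen for $n=7$ and $m=3$. Since $n$ is odd, no relation has all its entries on $X$ equal to $\pm1$. However,

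$$(1-z)(1-z^2)(1-z^3)=1-z-z^2+z^4+z^5-z^6$$

is feasible, and its only free point is 3. Thus $\delta(7,3)=1$ and $D(7,3)=2$.

Take $f=(1,-1,-1,0,1,1,-1)$. By (3), the best approximations are $P(x)=\alpha(x-3)+\beta(x-3)^2$, where

$$2\alpha+4|\beta|\le1,\qquad -3\alpha+9|\beta|\le1 .$$

They form a quadrilateral with vertices $(\alpha,\beta)=(1/2,0)$, $(-1/3,0)$ and $(1/6,\pm1/6)$, on which $R=6$. Each vertex interpolates $f$ at three points, while an interior point interpolates $f$ only at $x=3$.

## 8. COMMENTS AND CONCLUSION

The flat bottom noted in [1] can have dimension a power of $n$, and more than polynomially many corners, even for algebraic polynomials on equally spaced points with equal weights. A bottom of full dimension $m$ requires $m=O(\log^2n)$. By Theorem 1, giving up a fixed fraction of the dimensions allows $m$ to be a power of $n$, at least when $L$ divides $n$.

The same examples are highly degenerate for the dual simplex algorithm. The interior solution in Lemma 1 determines the optimal $w$ uniquely. So every optimal tableau has $D(n,m)$ of its $m$ basic variables at a bound.

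We have not tried to optimize the exponent $1/300$, and the true order of $\max_mD(n,m)$ remains open. When $n$ is about a large fixed power of $m$ and is divisible by $L$, Theorems 1 and 3 place $\delta(n,m)$ between $m^{2/3-o(1)}$ and a small multiple of $m$. We do not know which is nearer the truth, nor whether the term $\rho$ in (2) can be substantially reduced.
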